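# A short proof of the convergence theorems for adaptive mirror descent with Lipschitz constraints

Claude

*Autonomous unpublished manuscript*

# Короткое доказательство теорем о сходимости адаптивного зеркального спуска с липшицевыми ограничениями

**Abstract.** Stonyakin, Alkousa, Stepanov and Barinov proved convergence theorems for two adaptive mirror descent methods for convex problems with several functional constraints. The first method assumes a Lipschitz objective, and the second allows non-standard growth. We give one short, self-contained proof for both, with the original constants. It rests on the observation that the two stopping rules are the same condition on the sum of the squared step lengths. An example shows that the bounds are attained. It also shows that the strict inequality printed in the second theorem can fail, which is possible only if the method ends exactly at the solution.

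**Аннотация.** Дано единое короткое доказательство двух теорем о сходимости адаптивного зеркального спуска с несколькими функциональными ограничениями. Оба критерия остановки записываются как одно условие на сумму квадратов длин шагов. Приведён пример, в котором оценки достигаются.

**Keywords:** adaptive mirror descent, Bregman divergence, stopping rule, productive step, non-productive step.

## Introduction

A convex problem with functional constraints can be solved by switching between two kinds of subgradient steps. A *productive* step uses the objective and is taken at nearly feasible points. A *non-productive* step uses a violated constraint. The scheme is due to Polyak [1], and its mirror descent version to Nemirovsky and Yudin [2]. For the analysis of mirror descent by Bregman divergences, see [3].

Bayandina, Dvurechensky, Gasnikov, Stonyakin and Titov ([4], Sections 3.1 and 3.3) studied two versions in which neither the step sizes nor the stopping rule involve Lipschitz constants. Stonyakin, Alkousa, Stepanov and Barinov ([5], Theorems 1 and 2) showed that the guarantees persist when a non-productive step uses any constraint violated by more than $\varepsilon$.

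The shortest complete argument we know for these results is that of [4] (Lemma 1 and Theorems 1 and 5), which [5] adapts. It derives a one-step estimate from the three-point identity. Then, for each method in turn, it specializes the estimate to the two kinds of steps, sums, and regroups the sums until the stopping rule appears. Later work on related methods [6, 7] follows the same plan.

This note shortens that argument in two ways. First, the starting point and all later iterates minimize *nonnegative* functions that differ from the prox-function by an affine term. One remark about tangent planes (Lemma 1) therefore handles all of them. Second, in terms of the step vectors $p_k$, both stopping rules read $\sum\|p_k\|_*^2\ge 2\Theta_0^2$. The summation can thus be done once, before the kinds of steps or their sizes are distinguished (Lemma 2). Each theorem then follows by a substitution.

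Several ingredients are known. Lemma 1 is a consequence of the three-point property of Chen and Teboulle [8] (see also [9]), and we prove it directly. The closest precedent for Lemma 2 that we know is Nesterov's proof of Theorem 3 in [10]. It uses a similar balance of squared step lengths to bound the best iterate of a different switching method, with prescribed steps on a bounded set. The proofs below use no result from these papers.

## Problem statement and auxiliary notions

Let $E$ be a finite-dimensional space with norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$, and let $X\subset E$ be closed and convex. Let $f,g_1,\dots,g_M$ be convex subdifferentiable functionals on $X$, each $g_m$ being Lipschitz with constant $M_g$. Put $g=\max_m g_m$. We assume that the problem

$$
f(x)\to\min_{x\in X},\qquad g_m(x)\le 0\quad(m=1,\dots,M)
$$

has a solution $x_*$, and write $f^*=f(x_*)$.

The *prox-function* $d:X\to[0,\infty)$ is continuously differentiable and $1$-strongly convex. Thus its Bregman divergence satisfies

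$$
V(x,u):=d(u)-d(x)-\langle\nabla d(x),u-x\rangle\ \ge\ \tfrac12\|u-x\|^2. \tag{1}
$$

We are given $\varepsilon>0$ and $\Theta_0>0$ with $d(x_*)\le\Theta_0^2$. The mirror step is

$$
\mathrm{Mirr}_x(p)=\arg\min_{u\in X}\{\langle p,u\rangle+V(x,u)\}.
$$

Both methods of [5] are instances of the following scheme, in which $\nabla f$ and $\nabla g_m$ denote subgradients.

> **Switching scheme.** Start at $x^0=\arg\min_X d$. For $k=0,1,\dots$ put $x^{k+1}=\mathrm{Mirr}_{x^k}(p_k)$, where $p_k$ is chosen as follows.
>
> *Productive step* ($k\in I$). If $g(x^k)\le\varepsilon$, take $p_k=h_k\nabla f(x^k)$ with some $h_k>0$.
>
> *Non-productive step* ($k\notin I$). Otherwise pick any $m$ with $g_m(x^k)>\varepsilon$, and take $p_k=h_k\nabla g_m(x^k)$ with $h_k=\varepsilon/\|\nabla g_m(x^k)\|_*^2$.
>
> Stop at the first $N$ for which
> $$\sum_{k=0}^{N-1}\|p_k\|_*^2\ \ge\ 2\Theta_0^2. \tag{2}$$

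**Remark 1.** We keep three conventions of [4, 5].

- The normalization $d\ge0$ is explicit in [4] and tacit in [5]. Without it, the condition $d(x_*)\le\Theta_0^2$ would carry no information.
- The subgradients used are nonzero ([5], Remark 1). On a non-productive step this is automatic. On a productive step, a zero subgradient means that $f(x^k)\le f^*$ and $g(x^k)\le\varepsilon$ already hold.
- The subgradients chosen for a Lipschitz functional have norm at most its Lipschitz constant, as is automatic in the interior of $X$. This is needed only to count iterations.

## The case of a Lipschitz objective functional

Algorithm 3 of [5] is the switching scheme with productive step sizes and output

$$
h_k=\frac{\varepsilon}{\|\nabla f(x^k)\|_*^2}\quad(k\in I),\qquad
\bar x^N=\frac{\sum_{k\in I}h_kx^k}{\sum_{k\in I}h_k}. \tag{3}
$$

Indeed, if $M_k$ is the norm of the subgradient used at step $k$, then $\|p_k\|_*=\varepsilon/M_k$. So (2) is the rule $\sum_{k<N}M_k^{-2}\ge2\Theta_0^2/\varepsilon^2$ of [5].

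The next two lemmas do not depend on the choice (3).

**Lemma 1.** *Let $F:X\to[0,\infty)$ differ from $d$ by an affine function, and let $z$ minimize $F$ on $X$. Then $V(z,u)\le F(u)$ for all $u\in X$.*

*Proof.* The function $V(z,\cdot)$ is the gap between $d$ and its tangent plane at $z$. Adding an affine function to $d$ does not change this gap, so

$$
F(u)-V(z,u)=F(z)+\langle\nabla F(z),u-z\rangle .
$$

The first term on the right is nonnegative by assumption. The second is nonnegative because $z$ minimizes $F$ on the segment $[z,u]$. ∎

Put

$$
\delta_k=\|p_k\|_*^2-\langle p_k,x^k-x_*\rangle .
$$

**Lemma 2.** *When the switching scheme stops, $I\neq\emptyset$ and $\sum_{k\in I}\delta_k\ge V(x^N,x_*)\ge0$.*

*Proof.* The point $x^0$ minimizes $d$. The point $x^{k+1}$ minimizes

$$
F_k(u)=V(x^k,u)+\langle p_k,u-x^k\rangle+\tfrac12\|p_k\|_*^2,
$$

and $F_k(u)\ge\frac12\big(\|u-x^k\|-\|p_k\|_*\big)^2\ge0$ by (1). Lemma 1, applied to $d$ and to $F_k$ at $u=x_*$, gives

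$$
V(x^0,x_*)\le\Theta_0^2,\qquad
V(x^{k+1},x_*)\le V(x^k,x_*)+\delta_k-\tfrac12\|p_k\|_*^2 .
$$

Adding these inequalities and using (2), we get $\sum_{k<N}\delta_k\ge V(x^N,x_*)\ge0$.

On a non-productive step $\delta_k<0$, because

$$
\langle p_k,x^k-x_*\rangle\ge h_k\big(g_m(x^k)-g_m(x_*)\big)>h_k\varepsilon=\|p_k\|_*^2 .
$$

Hence the $N\ge1$ steps cannot all be non-productive, and deleting the non-productive terms does not decrease the sum. ∎

**Theorem 1** ([5], Theorem 1). *Let $f$ be Lipschitz with constant $M_f$. The switching scheme with the choice (3) stops after at most*

$$
\left\lceil\frac{2\max\{M_f^2,M_g^2\}\,\Theta_0^2}{\varepsilon^2}\right\rceil \tag{4}
$$

*iterations. Its output is well defined and satisfies $f(\bar x^N)-f^*\le\varepsilon$ and $g(\bar x^N)\le\varepsilon$.*

*Proof.* Every step has $\|p_k\|_*\ge\varepsilon/\max\{M_f,M_g\}$, so (2) gives (4). For $k\in I$ we have $\|p_k\|_*^2=h_k\varepsilon$, and the subgradient inequality yields

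$$
\delta_k\le h_k\big(\varepsilon+f^*-f(x^k)\big).
$$

By Lemma 2, $I\ne\emptyset$ and the $h_k$-weighted mean of $f(x^k)$ over $I$ is at most $f^*+\varepsilon$. Also $g(x^k)\le\varepsilon$ for $k\in I$. Both bounds pass to $\bar x^N$ by convexity. ∎

## The case of non-standard growth of the objective functional

Now $f$ need not be Lipschitz. Accuracy is measured by Nesterov's quantity ([11], Section 3.2.2)

$$
v_f(x,x_*)=\left\langle\frac{\nabla f(x)}{\|\nabla f(x)\|_*},\,x-x_*\right\rangle .
$$

Algorithm 4 of [5] is the switching scheme with

$$
h_k=\frac{\varepsilon}{\|\nabla f(x^k)\|_*}\quad(k\in I). \tag{5}
$$

Here $\|p_k\|_*=\varepsilon$ for $k\in I$. So (2) is the rule $\Theta_0^2\le\frac{\varepsilon^2}{2}\big(|I|+\sum_{k\notin I}M_k^{-2}\big)$ of [5].

**Theorem 2** (cf. [5], Theorem 2). *The switching scheme with the choice (5) stops after at most*

$$
\left\lceil\frac{2\max\{1,M_g^2\}\,\Theta_0^2}{\varepsilon^2}\right\rceil \tag{6}
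$$

*iterations. At that moment $I\neq\emptyset$ and*

$$
\min_{k\in I}v_f(x^k,x_*)\le\varepsilon. \tag{7}
$$

*The inequality is strict whenever $x^N\ne x_*$.*

*Proof.* Every step has $\|p_k\|_*\ge\varepsilon/\max\{1,M_g\}$, so (2) gives (6). For $k\in I$,

$$
\delta_k=\varepsilon\big(\varepsilon-v_f(x^k,x_*)\big).
$$

By Lemma 2, one of these numbers is nonnegative. If $x^N\neq x_*$, then $V(x^N,x_*)>0$, and one of them is positive. ∎

**Remark 2.** In [5], inequality (7) is stated as strict without exception, although the proof there ends with the non-strict form. The next section shows that the exception cannot be removed.

## An example in which the bounds are attained

We adapt the classical worst-case function for subgradient methods ([11], Section 3.2.1). Take $X=\mathbb R^n$ with the Euclidean norm and standard basis $e_1,\dots,e_n$. Let $d(x)=\frac12\|x\|^2$ and

$$
f(x)=\max_{1\le i\le n}(\varepsilon-x_i),\qquad g_m(x)=x_m-\varepsilon\quad(m=1,\dots,n).
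$$

Then $M_f=M_g=1$, the unique solution is $x_*=(\varepsilon,\dots,\varepsilon)$, and $f^*=0$. Take $\Theta_0^2=d(x_*)=n\varepsilon^2/2$.

For $0\le k<n$, the point $\varepsilon(e_1+\dots+e_k)$ is feasible, and $-e_{k+1}$ is a subgradient of $f$ there. With these subgradients, both methods have $h_k=\varepsilon$ and generate $x^k=\varepsilon(e_1+\dots+e_k)$. They stop at $N=n$, which equals both (4) and (6).

The coordinates of $\bar x^N$ are nonnegative and the last one is zero. Hence $f(\bar x^N)-f^*=\varepsilon$. Moreover,

$$
v_f(x^k,x_*)=\langle-e_{k+1},x^k-x_*\rangle=\varepsilon\qquad\text{for all }k\in I=\{0,\dots,n-1\}.
$$

So (7) holds with equality, and $x^N=x_*$, as Theorem 2 requires.

## Concluding remarks

The proof uses the same potential $V(x^k,x_*)$ as the earlier ones. The table shows which parts of the work around it have been removed or merged.

| Part of the proof | In [4, 5] | Here |
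|---|---|---|
| One mirror step | Chain of estimates through the three-point identity (quoted without proof in [5]) | Lemma 1 and a perfect square |
| Starting point | Separate estimate | The same Lemma 1 |
| Summation | Once per theorem, split by kind of step | Once, for arbitrary vectors $p_k$ |
| Stopping rule | Two rules, each recovered by regrouping sums | One rule, which cancels $\Theta_0^2$ directly |
| $I\neq\emptyset$ | Strictness tracked through the estimates, or a further summation | The sign of $\delta_k$ |

The only property of the vectors $p_k$ used in Lemma 2, apart from (2), is that $\delta_k<0$ on non-productive steps. This explains why the choice of the violated constraint does not matter. Taking $M=1$ gives Theorems 1 and 5 of [4].

The same argument covers Algorithm 2 of [6]. There every step has $\|p_k\|_*=\varepsilon$, and a step is non-productive when $g(x^k)>\varepsilon\|\nabla g(x^k)\|_*$. On such a step $\langle p_k,x^k-x_*\rangle>\varepsilon^2$, so $\delta_k<0$. Hence (7) holds after $\lceil2\Theta_0^2/\varepsilon^2\rceil$ iterations, while $g(x^k)\le\varepsilon M_g$ for $k\in I$. This is Theorem 3.2 of [6].
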